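# With a Minimum File Size, Throughput Based User Association Can Be Unstable Where SNR Based Association Is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user arriving in a millimeter wave (mmWave) network may choose its base station (BS) by link quality alone (the SNR based policy) or by the throughput available under the current load (the Throughput based policy). Gupta, Singh and Kasbekar compared these rules with the Load based and Mixed policies for exponential file sizes. Their simulations ranked the Throughput based policy first and the SNR based policy last. We ask whether taking the load into account in this way can ever destroy stability. Suppose that the file size $S$ has finite variance and that $E[\sin \omega S]<0$ for some $\omega>0$. The second condition holds if file sizes are bounded away from zero or are lognormal, but not if they are exponential. For every such distribution we construct a symmetric two BS network, with finitely many user classes and constant rate Poisson arrivals, in which the ranking is reversed. The SNR based and Mixed policies are stable at every arrival rate below capacity, while the Throughput based policy is unstable on an interval of arrival rates just below capacity. The cause is a self-sustained oscillation of the load between the two BSs.

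**Index Terms**—mmWave Networks, User Association, Processor Sharing, Stability, Volterra Equations.

## I. Introduction

A mmWave BS divides the time of its radio frequency (RF) chains among its users. The throughput of a user therefore depends both on its own link and on how many other users chose the same BS. The SNR based policy looks only at the link, and can overload one BS while its neighbour is idle. The Throughput based policy looks at both, and so appears to be a safe improvement.

The results of Gupta, Singh and Kasbekar [1] support this view. In their simulations the Throughput based policy was nearly maximally stable. It also outperformed the Mixed policy, which adds $\theta$ times the data rate to the throughput, and the instability threshold of the Mixed policy fell as $\theta$ grew. All these results assume exponential file sizes. The assumption looks harmless, since the stationary number of users at an isolated time-sharing BS depends on the file size distribution only through its mean.

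In this paper, we ask: *can the Throughput based policy destabilize a network that would be stable if users ignored the load?* We show that it can, for every file size distribution with finite variance that satisfies

$$E[\sin \omega S]<0\quad\text{for some }\omega>0. \tag{1}$$

This covers fixed file sizes, lognormal sizes, and exponential sizes with an arbitrarily short fixed header. For each such distribution we construct a network with two identical BSs and finitely many user classes. In it, the SNR based policy and every Mixed policy with $\theta>0$ are maximally stable, and the Throughput based policy is not. Arrival rates and links are constant in time, and load information is exact.

The network depends on the distribution and uses more than the two data rates of the analytical model in [1]. The loss of capacity that we prove is strictly positive but small. The exponential distribution does not satisfy (1), and our instability result does not apply to it.

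Section II reviews related work and Section III describes the model. Section IV states the results, Section V constructs the network, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

The policies of [1] descend from those studied for 802.11 WLANs in [2], where a rule of Mixed type outperformed throughput maximization. As explained in [1], that effect arises because one slow WLAN user lowers the throughput of all others by more than a fast one does. It is absent under equal time sharing, which is our setting.

Foss and Chernova [3] proved stability of subcritical join-the-shortest-queue (JSQ) systems with FIFO service, when service times depend only on the class or only on the server. Bramson [4] extended this to general non-idling disciplines. JSQ with identical processor sharing servers has been observed to be nearly insensitive to the size distribution [5]. For JSQ networks in which customers move between stations, mean values determine stability with two stations but not with more [6].

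When rates depend on both class and server, JSQ can be unstable because it ignores them; see the example in [7]. Stolyar's MinDrift rule [8] and its weighted workload special case, which is maximally stable [9], multiply a job's mean service time by a measure of the server's *workload*. The Throughput based policy has the same form, with the *number of users* in place of the workload. Our result shows that this substitution can lose maximal stability. To our knowledge, it is the first such example for this policy under equal time sharing and constant rate Poisson traffic.

Load balancing is known to oscillate when its information is old [10]. Stolyar and Yudovina [11] showed that a natural rule can have a locally unstable equilibrium in a many-server limit. In our example the information is current, there are only two BSs, and the number of users grows without bound.

Three classical ideas enter the proof. The description of processor sharing by a convolution equation in attained service time comes from [12], and the proportionality of queue length and workload in heavy traffic from [13]. Our reduced equation is of the type studied by Levin and Nohel [14], for which the role of positive definite kernels is well known [15]. We analyze it by the averaging method used for the van der Pol oscillator [16].

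## III. System Model and User Association Policies

### A. Network Model

There are two BSs, each with $m\ge1$ RF chains. Users arrive in a Poisson process of rate $\lambda$. Each independently belongs to one of finitely many classes. Class $k$ has probability $p_k>0$ and data rates $(r_{1k},r_{2k})\neq(0,0)$, where $r_{ik}=0$ means that BS $i$ is out of range. A user selects a BS in range on arrival and stays there until its file has been sent.

File sizes are independent copies of a random variable $S>0$, independent of arrivals and classes. Throughout, $E[S]=1$ and $E[S^2]<\infty$. We write

$$\bar F(s)=P(S>s),\qquad H(s)=\int_s^\infty \bar F(v)\,dv,\qquad \beta=\int_0^\infty H(s)\,ds=\tfrac12E[S^2].$$

Let $X_i$ be the number of users at BS $i$, and let $X=X_1+X_2$. As in [1], a class $k$ user at BS $i$ has throughput $r_{ik}\min(1,m/X_i)$. Put $\tau_{ik}=1/(mr_{ik})$, and call $\tau_{ik}S$ the *work* of this user. The remaining work of each user at BS $i$ then decreases at rate $1/\max(X_i,m)$. In particular, a BS completes at most one unit of work per unit time.

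### B. User Association Policies

An arriving class $k$ user selects among the BSs in range as follows, with ties broken uniformly at random.

- **SNR based:** maximize $r_{ik}$.
- **Load based:** minimize $X_i$.
- **Throughput based:** maximize $r_{ik}\min(1,m/(X_i+1))$, that is, minimize $\tau_{ik}\max(X_i+1,m)$.
- **Mixed:** maximize $r_{ik}\min(1,m/(X_i+1))+\theta r_{ik}$, where $\theta>0$.

## IV. Stability Analysis of User Association Policies

### A. Definitions and Background

Start the network empty. We call it *stable* if $\sup_t E[X(t)]<\infty$, and *unstable* if $\liminf_{t\to\infty}X(t)/t>0$ with positive probability. For phase-type $S$ the network is a continuous time Markov chain (CTMC), and these properties imply positive recurrence and transience, respectively.

We call a network *symmetric* if exchanging the BSs permutes the classes and preserves their probabilities, no class has $r_{1k}=r_{2k}$, and some class is in range of both BSs. For such a network let

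$$\lambda^*=\frac{2}{\sum_k p_k\min_i\tau_{ik}}.$$

We use two known results. The first is the insensitivity of generalized processor sharing [17], [18], combined with the convergence theorem for regenerative processes [19, Ch. VI].

**Theorem 1.** Consider a queue with Poisson arrivals, i.i.d. works and load $\rho<1$. When $n$ users are present, let each be served at rate $\phi(n)/n$, where $\phi(n)>0$ and $\phi(n)\to1$. The stationary probability of $n$ users is proportional to $\rho^n/\prod_{j=1}^n\phi(j)$. Given $n$, the remaining works are i.i.d. with the stationary excess distribution of the work. The queue started empty converges to this law in total variation.

The second is the Paley–Wiener theorem [15, Ch. 2, Theorem 4.1]. Hats denote Laplace transforms.

**Theorem 2.** If $h\in L^1[0,\infty)$ and $1+\hat h(p)\ne0$ whenever $\operatorname{Re}p\ge0$, then $(1+\hat h)(1+\hat h_1)=1$ for some $h_1\in L^1[0,\infty)$.

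### B. Stability Analysis

The first result identifies the capacity of a symmetric network and treats three of the four policies.

**Theorem 3.** In every symmetric network:

(a) every policy is unstable for $\lambda>\lambda^*$;

(b) the SNR based policy, and the Mixed policy with any $\theta>0$, are stable for $\lambda<\lambda^*$;

(c) there is $\lambda_L<\lambda^*$ such that the Load based policy is unstable for $\lambda>\lambda_L$.

The Load based policy loses capacity because it uses weak links even when the BSs are equally loaded. The Throughput based policy never does so, and it always reacts against an imbalance. Our main result is that it can nevertheless fail.

**Theorem 4.** Suppose that $S$ has finite variance and satisfies (1). For every $m\ge1$ there are a symmetric network and a number $\lambda_0<\lambda^*$ such that the Throughput based policy is unstable for every $\lambda\in[\lambda_0,\lambda^*)$.

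In this network, the instability threshold of the Mixed policy equals $\lambda^*$ for every $\theta>0$ and drops at $\theta=0$. The next result shows that (1) holds whenever very small files are rare.

**Theorem 5.** If $\liminf_{s\downarrow0}P(S\le s)/s^2=0$, then (1) holds.

Theorem 4 therefore applies to every finite variance distribution with a positive minimum size, to lognormal distributions, and to gamma and Weibull distributions with shape greater than 2. It also applies to $(E_0+\xi E_1+\xi E_2)/(1+2\xi)$ for every $\xi>0$, where the $E_j$ are independent unit exponentials. Thus the CTMC can be transient below capacity for phase-type sizes arbitrarily close to exponential.

## V. Construction of the Unstable Network

### A. The Reduced Equation

We first describe the mechanism informally. Most users are *local*: they see one BS, have a high rate, and load that BS almost fully. A few slow *shared* users see both BSs at slightly different rates.

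The number of users at a BS is then nearly proportional to its unfinished local work. This work grows or shrinks according to the share of time taken by shared users. Hence the difference between the numbers of shared users at the two BSs determines the *derivative* of the load imbalance. That difference records past decisions, weighted by the probability that the users who made them are still present.

On a suitable time scale, the normalized imbalance $z$ therefore approximately obeys

$$z'(u)=-\sum_{k\in\mathcal C}a_k\int_0^u\bar F(v/\ell_k)\,\operatorname{sgn}\big(z(u-v)-b_k\big)\,dv. \tag{2}$$

Here $\mathcal C$ is the set of shared classes. For class $k$, $a_k$ measures the arrival rate, $\ell_k$ is the approximate mean work, and $b_k$ is the imbalance at which the class switches BS. Since

$$\int_0^\infty\bar F(v/\ell)\cos v\,dv=E[\sin \ell S], \tag{3}$$

condition (1) provides a class whose response feeds an oscillation of period $2\pi$. The following lemma makes the oscillation persistent and robust to errors.

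**Lemma 1.** Assume (1). There are $\eta\in(0,1/8)$ and a finite list $(a_k,\ell_k,b_k)_{k\in\mathcal C}$, with $a_k,\ell_k>0$ and $b_k\ne0$, that have the following properties.

(a) The list is invariant under $b\mapsto-b$, and $0<b_k\le1/8$ for some $k$.

(b) Let $z$ be absolutely continuous on $[0,U]$ with $|z(0)-1|\le1/4$. Let $\sigma_k:[0,U]\to[-1,1]$ be measurable, with $\sigma_k=\operatorname{sgn}(z-b_k)$ wherever $|z-b_k|>\eta$. Suppose that almost everywhere

$$\Big|z'(u)+\sum_{k\in\mathcal C}a_k\int_0^u\bar F(v/\ell_k)\,\sigma_k(u-v)\,dv\Big|\le\eta. \tag{4}$$

Then $|z|\le2$ on $[0,U]$, and in every subinterval of length $2\pi$ the set $\{|z|\ge1/4\}$ has measure at least $\pi$.

*Remark 1.* Condition (1) is necessary for the linear form of this mechanism. Let $K$ be a positive combination of the functions $\bar F(\cdot/\ell)$. If (1) fails, then $K$ has a nonnegative cosine transform. Multiplying $z'=-K*z$ by $z$ and applying Plancherel's theorem then gives $|z(u)|\le|z(0)|$. This observation does not prove stability of the network.

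### B. The Network

Fix the list of Lemma 1. For $0<\varepsilon\le\alpha<1$ and $D>0$, put

$$\delta=\alpha\varepsilon\beta,\qquad \rho=\frac1{1+\delta D}.$$

Each BS has one local class, in range of that BS only, with mean work $\varepsilon$ and arrival rate $\rho/\varepsilon$. Each $k\in\mathcal C$ is a shared class with arrival rate $\rho\delta a_k$ and

$$\tau_{1k}=\ell_ke^{-\alpha b_k/2},\qquad \tau_{2k}=\ell_ke^{\alpha b_k/2}.$$

This network is symmetric. Changing $D$ changes $\lambda$ and nothing else, and

$$\frac{\lambda}{\lambda^*}=\frac{1+\delta B}{1+\delta D},\qquad\text{where } B=\frac12\sum_{k\in\mathcal C}a_k\min_i\tau_{ik}. \tag{5}$$

While the load oscillates, a fixed fraction of the shared users take their weaker link. When $D$ is slightly above $B$, the extra work exceeds the spare capacity.

**Lemma 2.** There are $\alpha$ and $\varepsilon$ such that the following holds for every $D\in(B,B+\alpha^2]$. Start with no shared users, $N_1=\lceil e^\alpha N\rceil$ local users at BS 1 and $N_2=N$ local users at BS 2. Let their remaining works be independent, with tail function $H(\cdot/\varepsilon)$. Under the Throughput based policy, with probability tending to 1 as $N\to\infty$,

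$$\min_iX_i(t)\ge\alpha^3(N+t)\quad\text{and}\quad \tfrac12\le X_1(t)/X_2(t)\le2\qquad\text{for all }t\ge0.$$

Theorem 4 follows by showing that such initial states can be reached from the empty network.

## VI. Conclusions

For every finite variance file size distribution satisfying (1), we constructed a two BS network in which the SNR based and Mixed policies are maximally stable and the Throughput based policy is not. The ranking observed in [1] is therefore not a general consequence of equal time sharing. Our analysis does not determine how large the loss of capacity can be, or what happens for distributions that violate (1).

## Appendix

Convolutions, written $*$, are of functions and measures on $[0,\infty)$, extended by zero to negative arguments.

### Proof of Theorem 3

**Parts (a) and (c).** Let $W(t)$ be the total remaining work. By the Cauchy–Schwarz inequality, $W(t)^2$ is at most $X(t)$ times the sum of the squared works of all arrivals up to time $t$. That sum is $O(t)$ almost surely. Hence linear growth of $W$ implies linear growth of $X$.

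Work is completed at rate at most 2. Under any policy it arrives at long-run rate at least $2\lambda/\lambda^*$, which proves (a).

Under the Load based policy, a user in range of both BSs chooses independently of its class. By symmetry, the works of successive arrivals are then i.i.d. with mean $\sum_kp_k\bar\tau_k$, where $\bar\tau_k$ is the average of $\tau_{ik}$ over the BSs in range. This proves (c) with $\lambda_L=2/\sum_kp_k\bar\tau_k<\lambda^*$.

**Part (b).** Call a user *native* to the BS at which it has the higher rate, and *foreign* to the other. Under the Mixed policy, a user native to BS $j$ joins BS $i\neq j$ only if

$$r_{ik}\big(\theta+m/(X_i+1)\big)\ge\theta r_{jk}.$$

There is an integer $n_0\ge m$ such that this fails for all such classes when $X_i\ge n_0$. So BS $i$ never holds more than $n_0$ foreign users. Under the SNR based policy it holds none.

Feed a copy of every user native to BS $i$ into an auxiliary queue with $\phi(n)=n/(n+n_0)$. By symmetry its load is $\lambda/\lambda^*<1$. Start it in the stationary law of Theorem 1, under which its population $Y$ has finite mean.

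Suppose that no native user at BS $i$ has more remaining work than its copy. Then $\max(X_i,m)\le Y+n_0$, so each such user is served at least as fast as its copy. By induction over arrivals and departures, this ordering holds at all times. Hence $E[X_i(t)]\le E[Y]+n_0$. ∎

### Proof of Theorem 5

Suppose that (1) fails. The integrable function $\bar F(|s|)$ is continuous at 0, and its Fourier transform $\kappa(\omega)=2E[\sin\omega S]/\omega$ is nonnegative. Hence $\kappa$ is integrable and Fourier inversion applies. By right continuity, for every $s>0$,

$$\frac{P(S\le s)}{s^2}=\frac1\pi\int_0^\infty\kappa(\omega)\frac{1-\cos\omega s}{s^2}\,d\omega.$$

By Fatou's lemma, the lower limit as $s\downarrow0$ is at least $\frac1{2\pi}\int_0^\infty\omega^2\kappa(\omega)\,d\omega>0$. This contradicts the hypothesis. ∎

### An Auxiliary Lemma

**Lemma 3.** Let $G$ be the tail function of a distribution on $(0,\infty)$ with a density $g$ and finite mean. For every integrable $f$ of bounded variation on $[0,\infty)$, there is a finite signed measure $\nu$ on $[0,\infty)$ such that $f=\nu*G$ almost everywhere.

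*Proof.* Put $h=G-g$. Since $p\hat G=1-\hat g$, we have $1+\hat h=(1+p)\hat G$. This has no zero in $\operatorname{Re}p\ge0$, because $\hat G(0)>0$ and $|\hat g(p)|<1$ for all other such $p$. Let $h_1$ be given by Theorem 2.

The finite measure $\nu_0=f(s)\,ds+df$, where $df$ includes the jump at 0, has transform $(1+p)\hat f$. So $\nu=\nu_0+h_1*\nu_0$ satisfies $\hat\nu\hat G=\hat f$. ∎

### Proof of Lemma 1

We first build an oscillator with smooth responses and then approximate it with finitely many thresholds.

**Step 1: A smooth equation.** The quantity $E[\sin\ell S]$ is positive for small $\ell>0$, and by (1) it is negative for some $\ell$. Choose $\ell_+$ and $\ell_-$ with these two signs, and put $K_\pm(v)=\bar F(v/\ell_\pm)/|E[\sin\ell_\pm S]|$. By (3),

$$\int_0^\infty K_\pm(v)\cos v\,dv=\pm1. \tag{6}$$

Let $\psi(z)=z+\frac1{16}\big(z-\frac43z^3\big)$. This function is odd, and $0<\psi'<2$ on $[-2,2]$.

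Let $G(v)=\int_1^2\bar F(v/r)\,dr$. It is the tail function of the product of $S$ and an independent uniform variable on $[1,2]$. This product has finite mean and a density $g$. Put $G_L(v)=G(v/L)$ and $g_L(v)=g(v/L)/L$.

*Claim.* For some $\gamma>0$ and $L>0$, the conclusions of part (b) hold for every absolutely continuous $z$ with $|z(0)-1|\le1/4$ that satisfies

$$|z'+G_L*z+\gamma Q|\le\gamma^2,\qquad Q=K_+*z+K_-*\psi(z), \tag{7}$$

almost everywhere on each initial interval on which $|z|\le2$.

**Step 2: Proof of the claim.** Given $\gamma$, choose an integrable $f$ of bounded variation with $\|g-f\|_1\le\gamma^2$. Write $f=\nu*G$ by Lemma 3, and fix $L>2\|\nu\|/\gamma^2$, where $\|\nu\|$ is the total variation norm. In this step, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$ and are uniform in $z$ and $U$.

Let $y=G_L*z$ and $Z=z+\mathrm jy$, where $\mathrm j^2=-1$. Then $3/4\le|Z(0)|\le5/4$. Let $U_1$ be the first time at which $|Z|\in\{1/2,2\}$, or $U$ if there is none. We work on $[0,U_1]$, where $|z|,|y|\le2$.

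We have $y'=z-g_L*z$. With $f_L(v)=f(v/L)/L$, the identity $f=\nu*G$ gives

$$(f_L*z)(u)=\frac1L\int y(u-Lv)\,\nu(dv).$$

Therefore $|g_L*z|\le2\gamma^2+2\|\nu\|/L\le3\gamma^2$. Together with (7), this yields

$$Z'=\mathrm jZ-\gamma Q+O(\gamma^2). \tag{8}$$

Since $Q=O(1)$, the function $A(u)=e^{-\mathrm ju}Z(u)$ has Lipschitz constant $O(\gamma)$.

Take $u_0\ge\gamma^{-1/2}$ with $u_0+2\pi\le U_1$. Write $A(u_0)=Re^{\mathrm j\varphi}$ and $\tilde z(u)=R\cos(u+\varphi)$. Then $z-\tilde z=O(\gamma^{1/2})$ on $[u_0-\gamma^{-1/2},u_0+2\pi]$. The kernels $K_\pm$ are integrable, so on $[u_0,u_0+2\pi]$,

$$Q(u)=\int_0^\infty\big[K_+(v)\tilde z(u-v)+K_-(v)\psi(\tilde z(u-v))\big]dv+o(1).$$

Moreover,

$$\psi(\tilde z(u))=\Big(1+\frac{1-R^2}{16}\Big)\tilde z(u)-\frac{R^3}{48}\cos3(u+\varphi).$$

Over one period, $\tilde z(u)\tilde z(u-v)$ integrates to $\pi R^2\cos v$, and $\tilde z$ is orthogonal to third harmonics. By (6), it follows that

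$$\int_{u_0}^{u_0+2\pi}zQ\,du=-\frac{\pi}{16}R^2(1-R^2)+o(1).$$

Equation (8) gives $(|Z|^2)'=-2\gamma zQ+O(\gamma^2)$. Hence

$$|Z(u_0+2\pi)|^2-|Z(u_0)|^2=\frac{\pi\gamma}{8}R^2(1-R^2)+o(\gamma). \tag{9}$$

Suppose that $|Z(U_1)|\in\{1/2,2\}$. The Lipschitz bound forces $U_1$ to be at least of order $1/\gamma$. For small $\gamma$ we may thus use (9) with $u_0=U_1-2\pi$, and then $R=|Z(U_1)|+O(\gamma)$. If $|Z(U_1)|=2$, the right side of (9) is negative, so $|Z(u_0)|>2$. If $|Z(U_1)|=1/2$, it is positive, so $|Z(u_0)|<1/2$. Both contradict the definition of $U_1$.

Consequently $1/2<|Z|<2$ on all of $[0,U]$. On any interval of length $2\pi$ we have $z(u)=R\cos(u+\varphi)+O(\gamma)$ for some $R>1/2$ and some $\varphi$. On half of that interval $|\cos(u+\varphi)|\ge1/\sqrt2$, and there $|z|\ge1/4$ if $\gamma$ is small. This proves the claim. Fix such $\gamma$ and $L$.

**Step 3: Discretization.** For an integer $J\ge8$, let

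$$\tilde G(v)=\frac1J\sum_{j=1}^J\bar F\Big(\frac{v}{L(1+j/J)}\Big).$$

Then $\tilde G\ge G_L$ and $\|\tilde G-G_L\|_1=L/(2J)$. The expression $\tilde G*z+\gamma Q$ is a sum of $J+2$ terms of the form $c\,\bar F(\cdot/\ell)*\chi(z)$, where $c>0$ and $\chi$ is the identity or $\psi$. The sum of $c\ell$ over these terms is at most $M=2L+\gamma\|K_+\|_1+\gamma\|K_-\|_1$, which does not depend on $J$.

Divide $[-2,2]$ into $4J$ closed cells of length $1/J$. For each term and each cell $I$, put in the list the triple $(a,\ell,b)$, where $a=\frac c2\int_I\chi'$ and $b$ is the midpoint of $I$. Set $\eta=1/(2J)$. Part (a) holds because $\chi'$ is positive and even.

For $|z|\le2$ we have

$$\chi(z)=\frac12\int_{-2}^2\operatorname{sgn}(z-s)\,\chi'(s)\,ds.$$

On each cell, replace the sign by the $\sigma_k$ of the corresponding triple. The integrand changes only on the cells that contain $z$, of which there are at most two. So the right side changes by at most $4/J$.

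Hence, as long as $|z|\le2$, inequality (4) implies

$$|z'+G_L*z+\gamma Q|\le\frac{1/2+4M+L}{J}.$$

For large $J$ this is (7), and the claim gives part (b). ∎

### Proof of Lemma 2

**Step 1: Exact equations.** Put $x_i(t)=\max(X_i(t),m)$ and $u_i(t)=\int_0^tds/x_i(s)$. A user that joins BS $i$ at time $s$ is present at time $t\geq s$ exactly when its work exceeds $u_i(t)-u_i(s)$.

Square brackets denote functions of this attained service time, so that $x_i[u_i(t)]=x_i(t)$. Set $x_i[v]=N_i/\rho$ for $v<0$, and define

$$q_i[v]=\int_0^\infty\bar F(s)\,x_i[v-\varepsilon s]\,ds,\qquad w_i[v]=\frac1\beta\int_0^\infty H(s)\,x_i[v-\varepsilon s]\,ds.$$

Write $q_i(t)=q_i[u_i(t)]$ and $w_i(t)=w_i[u_i(t)]$. The function $w_i[\cdot]$ is positive, locally Lipschitz, and constant for $v\le0$. Since $H(0)=1$ and $H'=-\bar F$, it satisfies $\varepsilon\beta\,w_i'[v]=x_i[v]-q_i[v]$ almost everywhere.

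By Lemma 3, $\bar F=\nu*H$ for a finite signed measure $\nu$ that depends only on the distribution of $S$. Hence

$$q_i[v]=\beta\int w_i[v-\varepsilon s]\,\nu(ds),\qquad \beta\,\nu([0,\infty))=1. \tag{10}$$

Let $\pi_{ik}(t)$ be the probability that the policy sends a class $k$ user to BS $i$ when the counts are $X_1(t),X_2(t)$. Put

$$n_i(t)=\sum_{k\in\mathcal C}a_k\int_0^t\pi_{ik}(s)\,\bar F\Big(\frac{u_i(t)-u_i(s)}{\tau_{ik}}\Big)ds,$$

and define the error $e_i(t)$ by $x_i=\rho(q_i+\delta n_i+\delta e_i)$. Using $1/\rho=1+\delta D$ and $\delta=\alpha\varepsilon\beta$, we obtain

$$x_i-q_i=\delta(n_i+e_i-Dx_i),\qquad \frac{dw_i}{dt}=\alpha\Big(\frac{n_i+e_i}{x_i}-D\Big). \tag{11}$$

**Step 2: The error is small.** We show that, for fixed $\alpha,\varepsilon,D$,

$$\sup_{t\ge0}\frac{|e_i(t)|}{N+t}\to0\quad\text{in probability as }N\to\infty. \tag{12}$$

Let $Y(t,v)$ count the users that join BS $i$ at some time $s\in(0,t]$ with work exceeding $v-u_i(s)$. For fixed $v$, this is a counting process with intensity at most $\lambda$. Its compensator is

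$$\Lambda(t,v)=\sum_k\lambda p_k\int_0^t\pi_{ik}(s)\,\bar F\Big(\frac{(v-u_i(s))^+}{\tau_{ik}}\Big)ds,$$

where the sum is over all classes in range of BS $i$. Let $Y_0(v)$ count the initial users at BS $i$ whose initial remaining work exceeds $v$. The definitions and the substitution $ds=x_i\,du_i$ give

$$X_i(t)=Y_0(u_i(t))+Y(t,u_i(t)),\qquad \rho\big(q_i(t)+\delta n_i(t)\big)=N_iH(u_i(t)/\varepsilon)+\Lambda(t,u_i(t)).$$

By the Glivenko–Cantelli theorem, $\sup_v|Y_0(v)-N_iH(v/\varepsilon)|/N\to0$ in probability. Also $|x_i-X_i|\le m$. It remains to bound $Y-\Lambda$.

Fix $\xi>0$ and an integer $n\ge N$. The exponential martingale inequality for counting processes gives, for each $v$,

$$P\Big(\sup_{t\le n}|Y(t,v)-\Lambda(t,v)|>\xi n\Big)\le2e^{-cn},$$

with $c=c(\xi,\lambda)>0$. Apply this to the $n^2+1$ multiples of $1/n$ in $[0,n]$.

Outside a further event of probability exponentially small in $n$, at most $2\lambda n$ users arrive by time $n$. Then $x_i\le Cn$ on $[0,n]$, with $C$ independent of $n$ and $N$. The substitution $ds=x_i\,du_i$ now gives, for $t\le n$,

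$$0\le\Lambda(t,v)-\Lambda(t,v+1/n)\le\lambda\cdot Cn\cdot\frac1n=C\lambda.$$

Both $Y$ and $\Lambda$ are nonincreasing in $v$. Hence $|Y-\Lambda|\le\xi n+C\lambda$ on all of $[0,n]^2$.

The failure probabilities, summed over $n\ge N$, tend to zero as $N\to\infty$. Since $u_i(t)\le t$, taking $n=\lceil N+t\rceil$ proves (12).

**Step 3: A continuity argument.** From now on, constants in $O(\cdot)$ depend only on the distribution of $S$ and on the list of Lemma 1. We take $\alpha$ sufficiently small in terms of these and $\eta$. By dominated convergence, we can then choose $\varepsilon\le\alpha$ with

$$\int\min(1,\varepsilon s)\,|\nu|(ds)\le\alpha^2. \tag{13}$$

Let $N>m\alpha^{-5}$. By (12), we may restrict attention to the event that $|e_i(t)|\le\alpha^5(N+t)$ for both $i$ and all $t$. The rest of the proof is deterministic.

Put $w=(w_1+w_2)/2$ and $z=\alpha^{-1}\log(w_1/w_2)$. These functions are continuous, with $w(0)\ge N$ and $|z(0)-1|\le1/4$. Assume that for all $0\le s\le t\le T$,

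$$|z(t)|\le3,\qquad w(s)\le2w(t),\qquad w(t)\ge\alpha^3(N+t). \tag{14}$$

In Steps 4–6 we deduce that, on the same range,

$$|z(t)|\le2,\qquad w(s)\le\tfrac43w(t),\qquad w(t)\ge2\alpha^3(N+t). \tag{15}$$

Since (14) holds for $T=0$, continuity then gives (15) for all times.

**Step 4: The counts follow $w_i$.** By (14), $w_i=w(1+O(\alpha))$ and $|e_i|\le\alpha^2w$. Fix $t\le T$. For $v\le u_i(t)$ we have $w_i[v]\le4w(t)$, and so $q_i[v]=O(w(t))$ by (10).

Let $x^*=\sup_{s\le t}x_i(s)$. For $s\le t$ we have $n_i(s)\le x^*\sum_ka_k\tau_{ik}$. The first equation of (11) therefore gives $x^*\le O(w(t))+O(\delta)x^*$. As $\delta=O(\alpha^2)$, we conclude that

$$\sup_{s\le t}x_i(s)=O(w(t)),\qquad \sup_{s\le t}n_i(s)=O(w(t)). \tag{16}$$

By (11), it follows that $x_i(t)-q_i(t)=O(\alpha^2w(t))$, and that $w_i'[v]=O(\alpha w(t))$ for almost all $v\le u_i(t)$. Then (10) and (13) give

$$|q_i(t)-w_i(t)|\le O(w(t))\int\min(1,\varepsilon s)\,|\nu|(ds)=O(\alpha^2w(t)).$$

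Hence, on $[0,T]$,

$$x_i=w_i\big(1+O(\alpha^2)\big),\qquad dw_i/dt=O(\alpha). \tag{17}$$

A shared user of class $k$ joins BS 1 or BS 2 according as

$$\frac1\alpha\log\frac{\max(X_1+1,m)}{\max(X_2+1,m)}$$

is below or above $b_k$. Since $|\max(X_i+1,m)-x_i|\le1\le\alpha^2w$, this quantity equals $z+O(\alpha)$ by (17). So $\sigma_k=\pi_{2k}-\pi_{1k}$ equals $\operatorname{sgn}(z-b_k)$ whenever $|z-b_k|>\eta$.

**Step 5: The imbalance oscillates.** Introduce the common clock $u(t)=\int_0^tds/w(s)$. For $s\le t\le T$, write $v=u(t)-u(s)$. Then

$$\frac{u_i(t)-u_i(s)}{\tau_{ik}}=(1+O(\alpha))\frac v{\ell_k},\qquad \frac{w(s)}{w(t)}=1+O(\alpha v).$$

The first estimate follows from (17). The second follows from $d\log w/du=dw/dt=O(\alpha)$ when $\alpha v\le1$, and from $0<w(s)/w(t)\le2$ otherwise.

For any constant $C$, we have

$$\int_0^\infty\big[\bar F((1-C\alpha)v)-\bar F((1+C\alpha)v)\big]dv=O(\alpha),\qquad \int_0^\infty v\bar F(v)\,dv=\beta.$$

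Change variables from $s$ to $v$ in the definition of $n_i$. These estimates, the monotonicity of $\bar F$ and the bound $w(s)\le2w(t)$ give

$$\frac{n_i}{w}=\sum_{k\in\mathcal C}a_k\int_0^u\bar F(v/\ell_k)\,\pi_{ik}(u-v)\,dv+O(\alpha),$$

where $\pi_{ik}$ is now read as a function of the common clock. By (11) and (17),

$$\frac{dz}{du}=\frac w\alpha\Big(\frac1{w_1}\frac{dw_1}{dt}-\frac1{w_2}\frac{dw_2}{dt}\Big)=\frac{n_1-n_2}{w}+O(\alpha).$$

Thus (4) holds for small $\alpha$, and Lemma 1 gives the first bound in (15).

Lemma 1 also gives $|z|\ge1/4$ on at least half of every $u$-interval of length $2\pi$. On such an interval $w=dt/du$ varies by a factor of at most 2. So $|z|\ge1/4$ during at least a third of the corresponding real time.

Divide $[u(s),u(t)]$ into such intervals and a remainder. The remainder lasts at most $4\pi w(t)$ in real time. Hence

$$\int_s^t\mathbf 1\{|z(r)|\ge1/4\}\,dr\ge\frac{t-s}3-O(w(t)). \tag{18}$$

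**Step 6: The oscillation wastes capacity.** Define

$$\Delta(r)=\sum_{k\in\mathcal C}a_k\big(\pi_{1k}(r)\tau_{1k}+\pi_{2k}(r)\tau_{2k}-\min_i\tau_{ik}\big).$$

Every term is nonnegative. Choose $k$ with $0<b_k\le1/8$, and put $c_0=a_k\ell_kb_k$. When $z\ge1/4$, this class joins BS 2, although $\tau_{2k}-\tau_{1k}\ge\alpha\ell_kb_k$. When $z\le-1/4$, its mirror image joins BS 1 at the same cost. Therefore $\Delta\ge c_0\alpha$ whenever $|z|\ge1/4$.

Next, discard from $n_i$ the arrivals before time $s$ and interchange the integrals. This gives

$$\int_s^t\frac{n_i(r)}{x_i(r)}\,dr\ge\sum_{k\in\mathcal C}a_k\tau_{ik}\int_s^t\pi_{ik}(r)\Big[1-H\Big(\frac{u_i(t)-u_i(r)}{\tau_{ik}}\Big)\Big]dr.$$

By (16) and $\int_0^\infty H=\beta$, the terms containing $H$ contribute $O(w(t))$.

Now integrate the second equation of (11) and average over $i$. Using $e_i/x_i=O(\alpha^2)$, $D-B\le\alpha^2$ and (18), we get

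$$\begin{aligned}w(t)-w(s)&\ge\frac\alpha2\Big[\int_s^t\Delta(r)\,dr-O(\alpha^2)(t-s)-O(w(t))\Big]\\&\ge\Big(\frac{c_0\alpha^2}{6}-O(\alpha^3)\Big)(t-s)-O(\alpha)\,w(t).\end{aligned}$$

For small $\alpha$, this implies

$$\tfrac43w(t)\ge w(s)+3\alpha^3(t-s).$$

The second bound in (15) follows at once. The third follows by taking $s=0$.

So (15) and (17) hold for all $t$. In particular, $x_i=w(1+O(\alpha))\ge\alpha^3(N+t)>m$. Hence $X_i=x_i$, and both assertions of the lemma follow. ∎

### Proof of Theorem 4

Take the network of Section V-B with $\alpha$ and $\varepsilon$ from Lemma 2. By (5), the range $B<D\le B+\alpha^2$ corresponds to $\lambda\in[\lambda_0,\lambda^*)$, where

$$\lambda_0=\lambda^*\,\frac{1+\delta B}{1+\delta(B+\alpha^2)}.$$

Fix such a $\lambda$. The classes, BSs and remaining works of the users present form a Markov process. Let $\Phi$ be the probability that $\liminf_tX(t)/t>0$, as a function of the initial state. By Lemma 2, for large $N$ the function $\Phi$ has positive mean under the initial law described there.

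Consider the network with the shared arrivals switched off. It consists of two independent queues of the type in Theorem 1, with load $\rho<1$ and $\phi(n)=\min(n/m,1)$. Their joint stationary law gives positive probability to the counts $(N_1,N_2)$. Conditioned on these counts, it is exactly the initial law of Lemma 2. So $\Phi$ has positive mean under this stationary law.

By convergence in total variation, $\Phi$ also has positive mean at some finite time $t_0$ when these two queues start empty. In the full network, the event that no shared user arrives in $[0,t_0]$ has positive probability and is independent of the local arrivals and their file sizes. The Markov property at time $t_0$ now shows that $\Phi$ is positive at the empty state. Hence the Throughput based policy is unstable. ∎
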